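# The Role of the Rank in Nonconvex Quadratic Minimization over Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function with at most $p$ positive and $q\ge1$ negative eigenvalues over the flows of an uncapacitated single-source acyclic network with $N$ nodes, subject to $s$ further linear equations. Let $p,q,s$ be fixed and $r=p+q+s$. We solve the problem exactly in time $N^{(r/4+o(1))\log_2N}$ times a polynomial in the input length, and show that under the Strong Exponential Time Hypothesis the constant $r/4$ cannot be lowered. Under this hypothesis, therefore, a positive eigenvalue costs exactly as much as a negative one, as soon as one negative eigenvalue is present. Unconditionally, in networks without parallel arcs, the largest possible number of strict local minimizers is $N^{(r/4+o(1))\log_2N}$. For generalized multiplicative programs with $m$ products on these networks, the constant in the running time is $m/2$.

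## 1. Introduction

The subject of this paper is the quadratic program

$$\min\{F(x)=\langle c,x\rangle+\langle x,Qx\rangle\mid x\in D\},\qquad D=\{x\in X\mid Ax=b\},\tag{QP}$$

where $Q$ is symmetric, all data are rational, and $X\subset R^n_+$ is the flow polytope of an acyclic network with $N$ nodes and $n$ arcs. The network has one source, from which all nodes can be reached. Every other node $v$ has a demand $h_v\ge0$, and $x\in X$ means that inflow minus outflow equals $h_v$ at each such node. There are no capacities. We write QP$(p,q,s)$ for the class of instances in which $Q$ has at most $p$ positive and at most $q$ negative eigenvalues and $A$ has at most $s$ rows. The class QP$(m,m,0)$ consists, up to additive constants, of the generalized multiplicative programs

$$\min\{f_0(x)+\sum_{i=1}^m f_i(x)g_i(x)\mid x\in X\}\tag{MP}$$

with affine $f_i,g_i$. Throughout, $p,q,s,m$ are fixed, $r=p+q+s$, $L$ is the input length, and logarithms are to base 2.

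The difficulty of a quadratic program is usually measured in one of two ways. Methods based on convexity count only the negative eigenvalues [9]. Indeed, the case $q=0$ is polynomial [10], and Vavasis [19] approximates the optimum on any polytope in time polynomial in $L$ and $1/\varepsilon$ for fixed $q$, whatever $p$ may be. Phuong and Tuy [15], on the other hand, treat convex, concave and indefinite functions alike and take the rank of $Q$ as their parameter. They also ask for more than approximation. For $m=1$ they give a finite method, designed to avoid running through all the intervals of the parametric algorithm. This raises two questions. Which parameter governs exact solution? And can parametric enumeration be beaten in the worst case?

On general polytopes, NP-hardness sets in already with a single concave square [14] or a single product [11]. With one negative eigenvalue and unbounded rank it holds even on a simplex [16]. Uncapacitated networks behave differently. Concave flow problems with a fixed number of sources and nonlinear arcs are polynomial [17]. Quasiconcave functions of two linear costs can be minimized over paths in time $N^{O(\log N)}$ [13], because a one-parameter shortest path problem has at most $N^{\log N+O(1)}$ breakpoints [5]. The order $N^{\Omega(\log N)}$ is attained [2, 12, 3], and with $r$ parameters there are at most $N^{O(\log^rN)}$ extreme paths [1]. These counts restrict only algorithms that enumerate. We know of no published lower bound for arbitrary algorithms at fixed rank on these polytopes.

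Our purpose is to answer both questions for (QP). For $q\ge1$ the exact complexity of QP$(p,q,s)$ is

$$N^{(r/4+o(1))\log N},$$

up to a factor polynomial in $L$. The upper bound is achieved by parametric enumeration. The lower bound applies to every algorithm and assumes the Strong Exponential Time Hypothesis. Its main content is the dependence on $p$: convex squares are harmless by themselves and for approximation, but a single concave square makes each of them as expensive as a concave one. So for exact solution on these networks the right parameter is the rank, as in [15].

Sec. 2 constructs a network in which products of digits are sums of arc costs. Sec. 3 uses it to prove the lower bounds. In Sec. 4 we reduce (QP) to a parametric shortest path problem, and in Sec. 5 we count its critical regions and obtain the matching upper bounds. Sec. 6 treats multiplicative programs.

## 2. A Network for Multiplying Digits

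In this section and the next, $q\ge1$. Let $k\ge1$ and $B=2^k$, and let $\varphi$ be a formula in conjunctive normal form with $rk^2$ variables and $C\ge1$ clauses. Grouping the variables $k$ at a time, we regard an assignment as a vector of digits $d=(d_1,\dots,d_{rk})$ with $d_i\in\{0,\dots,B-1\}$. The indices $i$ are called *levels*. They are divided into $r$ *blocks* $\beta=1,\dots,r$, each of $k$ consecutive levels.

We first form a word whose letters are levels. If block $\beta$ consists of $i_1<\dots<i_k$, let $Z_0$ be empty and put

$$Z_j=Z_{j-1}\,i_j\,Z_{j-1},\qquad P_\beta=Z_k.$$

All these words are palindromes, and $P_\beta$ has $B-1$ letters. For each level $i$ of a block $\beta>q$ put

$$M_i=P_\beta P_{\beta-1}\cdots P_1\;i\;P_1\cdots P_{\beta-1}P_\beta .$$

Our word consists of $C$ copies of $P_1P_2\cdots P_r$, one for each clause, followed by all the $M_i$. Its length $T$ satisfies $T\le r(C+2rk)B$. The central position of $M_i$ is the *master* of level $i$, and all other positions are *ordinary*. Let $i(\nu)$ be the level at position $\nu$, and let $O_i$ be the set of ordinary positions of level $i$.

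We say that a position $\nu$ *sees* a level $j<i(\nu)$ if the word around $\nu$ reads

$$j\;U\;i(\nu)\;\overleftarrow U\;j,\tag{1}$$

where all letters of $U$ are smaller than $j$ and $\overleftarrow U$ is $U$ reversed. The positions of the two displayed letters $j$ are denoted by $\nu^-$ and $\nu^+$.

**Proposition 1.** *An ordinary position sees every smaller level of its own block. A master sees every smaller level.*

*Proof.* For $j\le j'$, the word $Z_j$ is both a prefix and a suffix of $Z_{j'}$. An ordinary occurrence of $i_{j'}$ stands between two copies of $Z_{j'-1}$. Hence for $j<j'$ it sees $i_j$, with $U=Z_{j-1}$. A master sees a smaller level $i_j$ of block $\gamma$ with $U=Z_{j-1}P_{\gamma-1}\cdots P_1$, where $Z_{j-1}$ is formed in block $\gamma$. ∎

Give the successive occurrences of each level, master included, the alternating signs $\sigma_\nu=+1,-1,+1,\dots$. The nodes of our network are the triples $(\nu,y,\chi)$ with

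$$0\le\nu\le T,\qquad 0\le y\le rk(B-1),\qquad\chi\in\{0,1\},$$

together with a sink. We call $y$ the *register* and $\chi$ the *flag*. For each *label* $z\in\{0,\dots,B-1\}$ there is an arc from $(\nu-1,y,\chi)$ to $(\nu,y+\sigma_\nu z,\chi')$, provided the new register is in range and subject to the following rules.

- In the part of the word that belongs to a clause, $\chi'=1$ if and only if $\chi=1$ or setting $d_{i(\nu)}=z$ makes a literal of the clause true.
- At the last position of that part, the arc is present only if this rule gives 1, and the flag is then reset to 0.
- In the words $M_i$ the flag stays 0.

The source is $(0,0,0)$, and all nodes with $\nu=T$ are joined to the sink. Nodes that cannot be reached from the source are deleted. There are no parallel arcs, and

$$N\le 2rkB(T+1)+1,\qquad\text{so that}\qquad \log N\le2k+O(\log(2kC)).\tag{2}$$

A source-sink path is determined by its labels $z_1,\dots,z_T$. We denote its registers by $y_0,\dots,y_T$. The path *agrees with $d$ at level $i$* if all its labels of level $i$ equal $d_i$. If $\nu$ sees $j$, define

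$$\Pi_{j\nu}=\sigma_\nu\,(z_{\nu^+}\,y_{\nu^+-1}-z_{\nu^-}\,y_{\nu^-}).$$

**Proposition 2.**

(i) *A path that agrees with $d$ at all levels exists if and only if $d$ satisfies $\varphi$.*

(ii) *$\Pi_{j\nu}$ is a sum of arc costs along the path, and $|\Pi_{j\nu}|\le rkB^2$.*

(iii) *If the path agrees with $d$ at the levels $1,\dots,j$, then $\Pi_{j\nu}=d_jz_\nu$.*

*Proof.* (i) With the labels $z_\nu=d_{i(\nu)}$, the register is the sum of those $d_i$ whose level has so far occurred an odd number of times. It therefore stays in range. The part belonging to a clause contains every level, so it can be crossed exactly when $d$ satisfies that clause.

(ii) The arc used at a position determines its label and the registers before and after it. Each of the two products thus depends on a single arc, and each lies in $[0,rkB^2]$.

(iii) The difference $y_{\nu^+-1}-y_{\nu^-}$ is the sum of $\sigma_\mu z_\mu$ over $\nu^-<\mu<\nu^+$. By (1), each position $\mu\ne\nu$ in this range has a level smaller than $j$, and each such level occurs there an even number of times. Its signs alternate and its labels are equal, so its terms cancel. The difference is therefore $\sigma_\nu z_\nu$. Finally, $z_{\nu^-}=z_{\nu^+}=d_j$. ∎

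*Example 1.* For the word $1\,2\,1$ the signs are $+,+,-$, and $\Pi_{12}=z_3(z_1+z_2)-z_1^2$. This equals $d_1z_2$ when $z_1=z_3=d_1$. No node has stored the two factors separately.

*Remark 1.* Shifting a register by a digit, and charging the product of the two, comes from the construction of Carstensen [2] as presented in [12, 3]. The doubling word used here, with alternating signs, replaces their threefold recursion. The masters will serve to connect different blocks.

## 3. Lower Bounds for Indefinite Quadratic Functions

If the sink cannot be reached, then $\varphi$ is unsatisfiable, and we set this case aside. Otherwise we place a unit demand at the sink. Each $x\in X$ is then a convex combination of source-sink paths. We fix one such combination and view it as a probability distribution. The expectation of a sum of arc costs is a linear function of $x$, independent of the combination chosen.

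Let

$$W=72\,rkB^2T^3,\qquad w_i=W^{rk-i}.$$

Define the linear functions

$$f_\beta=\sum_{i\text{ in block }\beta}\frac{w_i}{|O_i|}\sum_{\nu\in O_i}\mathrm Ez_\nu\quad(1\le\beta\le r),\qquad g_\beta=\sum_{i\text{ in block }\beta}w_i\,\mathrm Ez_{\text{master of }i}\quad(\beta>q).$$

Put $\theta_\beta=1/4$ for $q<\beta\le q+p$ and $\theta_\beta=0$ for $\beta>q+p$, and consider the quadratic form

$$G=\sum_{\beta\le q}f_\beta^2+2f_1\sum_{\beta>q}g_\beta+\sum_{\substack{\beta,\gamma>q\\ \beta\ne\gamma}}g_\beta g_\gamma+\sum_{\beta>q}(g_\beta f_\beta-\theta_\beta f_\beta^2).\tag{3}$$

Expanding gives

$$G=\sum_{\mu,\nu}G_{\mu\nu}\,w_{i(\mu)}w_{i(\nu)}\,\mathrm Ez_\mu\,\mathrm Ez_\nu$$

with symmetric coefficients $G_{\mu\nu}$. We need three of their properties.

(a) $|G_{\mu\nu}|\le1$.

(b) If $G_{\mu\nu}\ne0$ and $i(\mu)<i(\nu)$, then $\nu$ sees $i(\mu)$.

(c) Let $\mu,\nu$ have the same level $i$, in block $\beta$. If $\beta\le q$, then $G_{\mu\nu}=|O_i|^{-2}$. If $\beta>q$, then $G_{\mu\nu}$ equals $-\theta_\beta|O_i|^{-2}$, $\frac12|O_i|^{-1}$ or $0$, according as neither, one or both of $\mu,\nu$ are the master.

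Properties (a) and (c) are read off from (3). For a master $\nu$, property (b) is Proposition 1. An ordinary $\nu$ is coupled in (3) only to its own block and, if it lies in block 1, to the masters. In the latter case the masters have larger levels, so Proposition 1 applies again.

By (b), the following definition makes sense whenever $G_{\mu\nu}\neq0$:

$$Y_{\mu\nu}=Y_{\nu\mu}=\begin{cases}\frac12(z_\mu^2+z_\nu^2)&\text{if }i(\mu)=i(\nu),\\ \Pi_{i(\mu)\,\nu}&\text{if }i(\mu)<i(\nu).\end{cases}$$

The function

$$f_0=\sum_{\mu,\nu}G_{\mu\nu}w_{i(\mu)}w_{i(\nu)}\,\mathrm EY_{\mu\nu}$$

is linear in $x$. Our instance is

$$F=f_0-\Big(f_1+\sum_{\beta>q}g_\beta\Big)^2-\sum_{\beta=2}^qf_\beta^2+\sum_{\beta=q+1}^{q+p}\big(g_\beta-\tfrac12f_\beta\big)^2,\tag{4}$$

$$D=\{x\in X\mid g_\beta(x)=f_\beta(x),\ \ q+p<\beta\le r\}.$$

It has $q$ concave squares, $p$ convex squares and $s$ side constraints, so it belongs to QP$(p,q,s)$. Since

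$$g^2-(g-\tfrac12f)^2=gf-\tfrac14f^2,$$

and since $g_\beta^2=g_\beta f_\beta$ on $D$ for $\beta>q+p$, we have $F=f_0-G$ on $D$. The instance can be written down in time polynomial in $BC$. Its data have $O(k\log T)=O(\log^2N)$ bits.

**Proposition 3.** *$F\ge0$ on $D$. The zeros of $F$ in $D$ are exactly the paths that agree at all levels with some satisfying assignment of $\varphi$.*

*Proof.* For $x\in D$,

$$F(x)=\sum_{\mu,\nu}G_{\mu\nu}w_{i(\mu)}w_{i(\nu)}\,\big(\mathrm EY_{\mu\nu}-\mathrm Ez_\mu\,\mathrm Ez_\nu\big).\tag{5}$$

A path that agrees with $d$ at all levels satisfies the side constraints. By Proposition 2(iii), it makes every term of (5) vanish.

Now let $x\in D$ be arbitrary. We begin with the terms of (5) in which both positions have level $i$, and denote their sum by $w_i^2S_i$. If $z'$ denotes the labels of a second, independent path, then

$$S_i=\tfrac12\sum_{i(\mu)=i(\nu)=i}G_{\mu\nu}\,\mathrm E(z_\mu-z'_\nu)^2 .$$

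Let $\xi$ be the label of a random path at a uniformly random position of $O_i$, and let $\beta$ be the block of $i$.

If $\beta\le q$, let $\zeta$ be an independent copy of $\xi$. By (c), $S_i=\frac12\mathrm E(\zeta-\xi)^2$.

If $\beta>q$, let $\zeta$ be the label of an independent path at the master of level $i$. By (c),

$$S_i=\tfrac12\mathrm E(\zeta-\xi)^2-\theta_\beta\operatorname{Var}\xi .$$

Here $\operatorname{Var}\xi\le\mathrm E(\zeta-\xi)^2$ by independence. As labels are integers, in both cases

$$S_i\ge\tfrac14\Pr(\zeta\ne\xi).$$

Let $d_i$ be a most probable value of $\xi$, and let $\pi_i$ be the probability that the path does not agree with $d$ at level $i$. Independence gives $\Pr(\xi\ne d_i)\le\Pr(\zeta\ne\xi)$, and hence $\Pr(\zeta\ne d_i)\le2\Pr(\zeta\ne\xi)$. A union bound over the positions of level $i$ now yields

$$\pi_i\le(|O_i|+2)\Pr(\zeta\ne\xi)\le12\,T\,S_i.\tag{6}$$

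Next consider a nonzero term of (5) with $j=i(\mu)<i(\nu)$. By Proposition 2,

$$|\mathrm E\Pi_{j\nu}-\mathrm Ez_\mu\,\mathrm Ez_\nu|\le\mathrm E|\Pi_{j\nu}-d_jz_\nu|+|d_j-\mathrm Ez_\mu|\,\mathrm Ez_\nu\le3rkB^2\sum_{i\le j}\pi_i .$$

The weight of this term satisfies $w_jw_{i(\nu)}\le w_i^2/W$ for every $i\le j$. Counting both orders of $\mu,\nu$, there are at most $T^2$ such terms. By (a), their total has absolute value at most

$$\frac{3rkB^2T^2}{W}\sum_iw_i^2\pi_i=\frac1{24T}\sum_iw_i^2\pi_i .$$

Together with (6), this gives

$$F(x)\ge\frac1{24T}\sum_iw_i^2\pi_i\ge0 .$$

If $F(x)=0$, then all $\pi_i$ vanish. So $x$ is the single path that agrees with $d$ at all levels, and $d$ satisfies $\varphi$ by Proposition 2(i). ∎

*Remark 2.* Simulating a square by a linear function, with geometric weights, follows Pardalos and Vavasis [14] and Matsui [11]. They enforce the consistency of copies by constraints, which is not possible within a network. The new device is the pair of squares $-g^2+(g-\frac12f)^2$. Its concave half is absorbed, for all blocks at once, into the first square of (4). The resulting cross terms involve only the masters, which see all smaller levels. The far more numerous ordinary positions of a block $\beta>q$ need only see their own block. This is why each convex square adds a whole block of $k^2$ variables while hardly enlarging the network.

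We recall two standard hypotheses [7] on formulas with $V$ variables. The Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be decided in time $2^{o(V)}$. The Strong Exponential Time Hypothesis (SETH) says that for every $\delta>0$ there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\delta)V})$.

**Theorem 1.** *Fix $p,s\ge0$ and $q\ge1$.*

(i) *Under SETH, there is no $\varepsilon>0$ for which one can decide in time $N^{(r/4-\varepsilon)\log N}L^{O(1)}$ whether an instance of* QP$(p,q,s)$ *has a feasible point with $F\le0$. Under ETH, this cannot be decided in time $N^{o(\log N)}L^{O(1)}$.*

(ii) *For all large $N$, some instance of* QP$(p,q,s)$ *with at most $N$ nodes has at least $N^{(r/4-o(1))\log N}$ global minimizers, all of them strict.*

*Both assertions hold already for a unit demand at one node, without parallel arcs, and with data of $O(\log^2N)$ bits.*

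*Proof.* (i) Take a formula of fixed width with $V$ variables. After removing repetitions it has $C=V^{O(1)}$ clauses. Put $k=\lceil\sqrt{V/r}\rceil$ and add dummy variables, so that there are $rk^2=V+O(\sqrt V)$ in all. By (2), $\log N\le2k+O(\log V)$. The construction time and the length $L$ are $2^{O(k)}$.

We may assume $\varepsilon<r/4$. By Proposition 3, the supposed algorithm decides satisfiability in time

$$2^{(r/4-\varepsilon)4k^2+o(V)}=2^{(1-4\varepsilon/r)V+o(V)}$$

for every fixed width. This contradicts SETH. In the same way, time $N^{o(\log N)}L^{O(1)}$ would give $2^{o(V)}$ for 3-SAT.

(ii) Let $\varphi$ consist of one tautological clause. By (2), we can take $k=\frac12\log N-O(\log\log N)$. By Proposition 3 there are exactly $2^{rk^2}$ global minimizers. Being finite in number, they are strict. ∎

## 4. Reduction to Parametric Shortest Paths

We turn to an arbitrary instance of QP$(p,q,s)$ with $r\ge1$. Symmetric Gaussian elimination gives, in polynomial time, a rational representation

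$$\langle x,Qx\rangle=\sum_{i=1}^{p+q}\tau_i\langle u^i,x\rangle^2 .$$

We pad this sum, and the matrix $A$, with zeros if necessary. With $A_j$ the rows of $A$, define for $\lambda\in R^r$ the arc costs

$$c(\lambda)=c+\sum_{i=1}^{p+q}\lambda_iu^i+\sum_{j=1}^s\lambda_{p+q+j}A_j .$$

Let $\delta_v(\lambda)$ be the distance from the source to $v$. It is a concave polyhedral function of $\lambda$. The *reduced cost* of an arc $e$ from $u$ to $v$ is $c_e(\lambda)+\delta_u(\lambda)-\delta_v(\lambda)\ge0$. A flow minimizes $\langle c(\lambda),\cdot\rangle$ over $X$ if and only if it uses only arcs of zero reduced cost.

A *piece* of a concave polyhedral function is a maximal set with nonempty interior on which the function is affine. The pieces of $\sum_v\delta_v$ are the *critical regions*. They form a polyhedral subdivision of $R^r$.

On a critical region $\Delta$, all the $\delta_v$ are affine. They are realized there by one shortest path tree, and $\Delta$ is the set where the $n$ affine reduced costs of this tree are nonnegative. Each nonempty face $\Gamma$ of $\Delta$ is obtained by setting at most $r$ of them to zero, so there are at most $(n+1)^r$ faces.

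Let $E_\Gamma$ be the set of arcs whose reduced cost vanishes throughout $\Gamma$. Define $K_\Gamma$ as the set of all $x\in D$ such that

- $x_e=0$ for $e\notin E_\Gamma$, and
- some $\lambda\in\Gamma$ satisfies $\lambda_i=2\tau_i\langle u^i,x\rangle$ for $i=1,\dots,p+q$.

This is a convex set, described by a linear system in $(x,\lambda)$.

**Proposition 4.** *Every local minimizer of* (QP) *lies in some $K_\Gamma$, and $F$ is constant on each $K_\Gamma$.*

*Proof.* A local minimizer $x$ minimizes $\langle\nabla F(x),\cdot\rangle$ over $D$. Put $\lambda_i=2\tau_i\langle u^i,x\rangle$ for $i\le p+q$. By linear programming duality, the last $s$ components of $\lambda$ can be chosen so that $x$ minimizes $\langle c(\lambda),\cdot\rangle$ over $X$. Take a critical region containing $\lambda$, and its face $\Gamma$ that has $\lambda$ in its relative interior. A reduced cost that vanishes at $\lambda$ vanishes throughout $\Gamma$. Hence $x\in K_\Gamma$.

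Now let $x,x'\in K_\Gamma$. Both flows minimize $\langle c(\lambda),\cdot\rangle$ over $X$ for every $\lambda\in\Gamma$, and $A(x'-x)=0$. Using the parameters associated with $x$ and with $x'$, we get

$$\langle\nabla F(x),x'-x\rangle=\langle\nabla F(x'),x'-x\rangle=0 .$$

Since $F$ is quadratic, $F(x')-F(x)$ is the mean of these two numbers. ∎

**Algorithm 1.**

*Step 0.* Compute a tree that is shortest in the lexicographic order for the following list of costs: $c(0)$, then the derivatives of $c(\lambda)$ along the $r$ unit vectors. Put its region on a list.

*Step 1.* Take an unprocessed region $\Delta$ from the list. For each nonempty face $\Gamma$ of $\Delta$, find a point of $K_\Gamma$, if there is one, by linear programming. Update the incumbent.

*Step 2.* For each facet of $\Delta$, compute a relative interior point $\lambda^0$ and an outer normal $w$. Compute a lexicographically shortest tree for the following list of costs: $c(\lambda^0)$, the derivative along $w$, then the derivatives along the unit vectors. If its region is new, put it on the list.

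*Step 3.* If an unprocessed region remains, return to Step 1. Otherwise stop. The incumbent is optimal, and if there is none then $D=\emptyset$.

**Proposition 5.** *Algorithm 1 solves* (QP) *exactly in time $L^{O(1)}$ per critical region.*

*Proof.* Let $e^1,\dots,e^r$ be the unit vectors. For the tree of Step 2, each reduced cost is either identically zero or positive at

$$\lambda^0+\varepsilon w+\varepsilon^2e^1+\dots+\varepsilon^{r+1}e^r$$

for all small $\varepsilon>0$. Its region therefore has nonempty interior, contains $\lambda^0$ and differs from $\Delta$. So it is the neighbor of $\Delta$ across the facet. The same argument shows that Step 0 produces a critical region.

The adjacency graph of a polyhedral subdivision of $R^r$ is connected. Hence all regions are visited, and correctness follows from Proposition 4.

Every number is computed from the input and a single tree by polynomial-time procedures, so it has polynomial length. A region is identified by the affine function that $\sum_v\delta_v$ induces on it, and the list is kept in a balanced search tree. ∎

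## 5. Bounding the Number of Critical Regions

Let $\ell=\log N$, $\rho=\max\{7,\lceil\sqrt\ell\rceil\}$ and $R=2^\rho$. Let $\mathcal C_0$ be the class of affine functions of $\lambda$. Let $\mathcal C_{t+1}$ be the class of minima of at most $R$ functions of the form $\phi+\psi$ with $\phi,\psi\in\mathcal C_t$. These classes increase with $t$ and are invariant under translations of $\lambda$.

**Proposition 6.** *A sum of $j$ functions of $\mathcal C_t$ has at most $(4R)^{rt}\sum_{i\le r}\binom ji$ pieces.*

*Proof.* Let $\Lambda_t$ be the largest number of pieces of a sum of at most $r$ functions of $\mathcal C_t$. We first show that a sum $\phi_1+\dots+\phi_j$ of functions of $\mathcal C_t$ has at most

$$\Lambda_t\sum_{i\le r}\binom ji\tag{7}$$

pieces. This is a variant of a result of Weibel [20] on Minkowski sums, and we prove it directly.

The pieces of the sum correspond to the tuples $(\Delta_1,\dots,\Delta_j)$ of pieces of the summands that have a common interior point. Translate the $\phi_i$ by small independent random vectors, each with a density. No such tuple is lost, so it suffices to count after translation.

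Given a tuple, let $\lambda$ be the point of $\bigcap_i\Delta_i$ nearest to the origin. By the optimality conditions and Carathéodory's theorem for cones, $\lambda$ is also the nearest point of $\bigcap_{i\in I}\Delta_i$ for some $I$ with $|I|\le r$.

For fixed $I$ and fixed pieces $(\Delta_i)_{i\in I}$, this nearest point depends only on the translations indexed by $I$. Almost surely, then, it is interior to a piece of each $\phi_i$ with $i\notin I$. There are finitely many such data, so almost surely this holds for all of them at once. In that case $I$ and $(\Delta_i)_{i\in I}$ determine the whole tuple, which proves (7).

A sum of at most $r$ functions of $\mathcal C_{t+1}$ is the minimum of at most $R^r$ sums, each of at most $2r$ functions of $\mathcal C_t$. A minimum has no more pieces than its members have together. So (7) gives $\Lambda_{t+1}\le R^r4^r\Lambda_t$. Since $\Lambda_0=1$, the result follows. ∎

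We now define the *order* of a nonempty set of paths with common end nodes. A single path, possibly without arcs, has order 0. A set has order at most $t+1$ if it is a union of at most $R$ sets, each of which consists of all concatenations from two sets of order at most $t$.

The minimum cost over a set of order at most $t$ belongs to $\mathcal C_t$. Moreover, for $\kappa\ge1$, a union of at most $R^\kappa$ such concatenations has order at most $t+\kappa$.

**Proposition 7.** *The set of all paths between two nodes, if nonempty, has order at most $t$, where*

$$\rho t\le\tfrac14\ell^2+O(\ell^{3/2})+\log n .$$

*Proof.* Number the nodes in topological order, and call $v-u$ the *span* of a path from $u$ to $v$. Let $0\le\alpha\le\lceil\ell\rceil$ be an integer and let $\eta\ge0$ be a multiple of $\rho$. Define $t(\alpha,\eta)$ as the least $t$ with the following property: whenever $0<v-u\le2^\alpha$, the paths from $u$ to $v$ with at most $2^\eta$ arcs, if there are any, are contained in a set of order at most $t$. Clearly $t(\alpha,0)\le\lceil(\log n)/\rho\rceil$.

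Let $\eta\ge\rho$, and fix such nodes $u,v$. We derive a recurrence in three steps.

*Choice of cut nodes.* Put $g=\lceil2^{\eta-\rho-1}\rceil$. Divide the interior nodes of a path with at most $2^\eta$ arcs into consecutive groups of $g$ nodes, leaving a remainder of fewer than $g$. Cutting the path at one node of each group produces at most $2R$ segments, each with at most $2g-1\le2^{\eta-\rho}$ arcs.

Form a random set $H$ by taking each node between $u$ and $v$ independently with probability $\min\{1,(\rho+3)/g\}$. With probability at least $3/4$ it meets all groups, because $2Re^{-(\rho+3)}\le1/4$. By Markov's inequality, with probability at least $3/4$ it also satisfies

$$|H|\le4(\rho+3)2^\alpha/g\le R^22^{\alpha-\eta}.\tag{8}$$

So both conditions hold with probability at least $1/2$. There are at most $2^N$ node sequences of paths. Taking $N+1$ independent samples, we conclude that there are at most $N+1$ sets $H$ satisfying (8) such that, for every path, one of them meets all its groups.

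*Arrangement of the cuts.* Cut a path at nodes of such a set $H$, one in each group. Give a segment of span $S$ the weight

$$\omega=\frac S{2^{\alpha+1}}+\frac1{4R}.$$

These weights sum to at most 1. By the theorem of Gilbert and Moore [4], there is a binary tree whose leaves are the segments in their natural order, and in which a leaf of weight $\omega$ has depth at most $\lceil\log(1/\omega)\rceil+1$. This depth is at most $\min\{\rho,\lfloor\alpha-\log S\rfloor\}+3$. Consequently a leaf at depth $a$ satisfies

$$a\le\rho+3,\qquad S\le2^{\alpha-j(a)},\qquad\text{where } j(a)=\max\{0,a-3\}.$$

*Assembly.* For fixed $H$ and nodes $y<z$, define sets $\mathcal A_a(y,z)$ for $a=\rho+3,\dots,0$ in turn. The set $\mathcal A_a(y,z)$ is the union of the following, with empty sets omitted:

- if $z-y\le2^{\alpha-j(a)}$, a set of order at most $t(\alpha-j(a),\eta-\rho)$ containing all paths from $y$ to $z$ with at most $2^{\eta-\rho}$ arcs;
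- if $a<\rho+3$, the concatenations of $\mathcal A_{a+1}(y,w)$ and $\mathcal A_{a+1}(w,z)$, for all $w\in H$ between $y$ and $z$.

By the previous step, $\mathcal A_0(u,v)$ contains every path with at most $2^\eta$ arcs whose groups are all met by $H$. By (8), each of these unions has at most $R^\kappa$ members, where

$$\kappa=\lceil(\alpha-\eta)^+/\rho\rceil+3 .$$

Since $a+1\le j(a)+4$, taking the union over all sets $H$ gives

$$t(\alpha,\eta)\le\Big\lceil\frac{\log(N+1)}\rho\Big\rceil+\max_{0\le j\le\min\{\rho,\alpha\}}\big[(j+4)\kappa+t(\alpha-j,\eta-\rho)\big].$$

Multiplying by $\rho$ and using $\rho^2=O(\ell)$, we obtain

$$\rho\,t(\alpha,\eta)\le O(\ell)+\max_{0\le j\le\min\{\rho,\alpha\}}\big[j(\alpha-\eta)^++\rho\,t(\alpha-j,\eta-\rho)\big].\tag{9}$$

To solve (9), put

$$\Phi(\alpha,\eta)=\max\{J(\alpha-J)\mid0\le J\le\min\{\alpha,\eta\}\}.$$

Suppose that $J'$ attains $\Phi(\alpha-j,\eta-\rho)$, and let $J=j+J'$. Then $J\le\min\{\alpha,\eta\}$, so that $(\alpha-\eta)^+\le\alpha-J$. Therefore

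$$j(\alpha-\eta)^++\Phi(\alpha-j,\eta-\rho)\le j(\alpha-J)+J'(\alpha-J)\le\Phi(\alpha,\eta).$$

Induction on $\eta/\rho$ now gives

$$\rho\,t(\alpha,\eta)\le\Phi(\alpha,\eta)+O(\ell\eta/\rho)+\log n+\rho .$$

Finally, take $\alpha=\lceil\ell\rceil$, let $\eta$ be the least multiple of $\rho$ with $\eta\ge\ell$, and use $\Phi(\alpha,\eta)\le\alpha^2/4$. ∎

*Remark 3.* Cutting paths recursively is the idea behind Gusfield's bound [5], and hitting long paths with sparse random sets goes back to Ullman and Yannakakis [18]. The constant $1/4$ comes from balancing the span and the number of arcs at the same time.

**Theorem 2.** *For fixed $p,q,s$ with $r\ge1$, the number of critical regions is at most*

$$n^{2r}\,2^{\frac r4\log^2N+O(\log^{3/2}N)} .$$

*Consequently, Algorithm 1 solves* QP$(p,q,s)$ *exactly in time $N^{(r/4+o(1))\log N}L^{O(1)}$. In a network without parallel arcs, the problem has at most $N^{(r/4+o(1))\log N}$ strict local minimizers.*

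*Proof.* Each $\delta_v$ belongs to $\mathcal C_t$, with $t$ as in Proposition 7. By Proposition 6, there are at most $(N+1)^r(4R)^{rt}$ critical regions. Moreover,

$$\log(4R)^t=(1+2/\rho)\rho t\le\tfrac14\ell^2+O(\ell^{3/2})+2\log n .$$

This proves the first assertion, and Proposition 5 gives the second.

By Proposition 4, a strict local minimizer lies in a convex set $K_\Gamma$ on which $F$ is constant. It is therefore the only point of that set. Each region has at most $(n+1)^r$ faces, and $n\le N^2$ when there are no parallel arcs. This gives the last assertion. ∎

For $q\ge1$, Theorems 1 and 2 match, both for the running time and for the number of strict local minimizers.

## 6. Multiplicative Programs

**Corollary 1.** *For fixed $m\ge1$, problem* (MP) *can be solved exactly in time $N^{(m/2+o(1))\log N}L^{O(1)}$. Under SETH, the constant $m/2$ cannot be lowered.*

*Proof.* The identity $u^2-v^2=(u+v)(u-v)$ shows that (MP) lies in QP$(m,m,0)$, up to an additive constant. It also shows that the instance (4) with $p=q=m$ and $s=0$ has the form (MP). Apply Theorems 1 and 2 with $r=2m$. ∎

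For $m=1$, the parametric method described in [15, Sec. 5] computes

$$\vartheta(y)=\min\{f_0(x)+y\,g_1(x)\mid x\in X,\ f_1(x)=y\}$$

by covering the range of $f_1$ with intervals on each of which $\vartheta$ is quadratic. The next statement requires no complexity hypothesis.

**Corollary 2.** *There are instances of* (MP) *with $m=1$ and at most $N$ nodes for which every such covering has at least $N^{(1/2-o(1))\log N}$ intervals.*

*Proof.* Take the instance of Theorem 1(ii) with $p=q=1$ and $s=0$, written in the form (MP). Its $2^{2k^2}$ minimizers have distinct values of $f_1$, for otherwise $F$ would be affine, and hence zero, on a segment joining two of them. Thus $\vartheta$ has exactly $2^{2k^2}$ zeros. An interval on which $\vartheta$ is quadratic contains at most two of them. ∎

When the linear term is absent and both factors are positive, the constant is halved. This case is the minimum product path problem, for which approximation schemes are known [8, 6].

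**Corollary 3.** *Given two positive costs on the arcs of an acyclic network, a path between two given nodes that minimizes the product of its two total costs can be found in time $N^{(1/4+o(1))\log N}L^{O(1)}$. Under SETH, the constant $1/4$ cannot be lowered.*

*Proof.* Let $f,g$ be the two total costs, and let $(f^*,g^*)$ be their values on an optimal path. For $\lambda=f^*/g^*$, every path satisfies

$$f+\lambda g\ge2\sqrt{\lambda fg}\ge2f^*,$$

with equality throughout only at $(f^*,g^*)$. So every shortest path for this $\lambda$ is optimal. It therefore suffices to inspect the trees of all critical regions of the one-parameter family $f+\lambda g$, and Theorem 2 applies with $r=1$.

For the lower bound, take (4) with $q=1$ and $p=s=0$. Rescale it so that $F=f_0-f_1^2$ with integer arc coefficients, of absolute value at most an integer $U\ge1$. Put $K=2(T+1)U$ and

$$f=2K^2+f_0+2Kf_1,\qquad g=2K^2+f_0-2Kf_1 .$$

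Every source-sink path has $T+1$ arcs. Spreading the constant $2K^2$ evenly over them makes both costs positive on every arc. On every path,

$$fg=4K^4+4K^2F+f_0^2 ,$$

where $|f_0|<K$ and $F$ is a nonnegative integer. Hence $fg<4K^4+4K^2$ exactly when $F=0$, and the proof of Theorem 1(i) applies. ∎

## 7. Conclusion

On uncapacitated single-source acyclic networks, and under SETH, the exponent of exact nonconvex quadratic minimization is proportional to the rank of the objective plus the number of side constraints. How the rank divides into positive and negative eigenvalues does not matter, provided one eigenvalue is negative. This is in contrast with approximation, where only the negative eigenvalues enter the exponent [19]. Under the same hypothesis, no bounding or subdivision rule can improve the worst-case exponent of plain parametric enumeration on these networks, however useful it may be on particular instances.

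Our upper bound uses the absence of both cycles and capacities. We have not determined the corresponding complexity for networks with small capacities, and in particular for the assignment polytope.
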